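# Power capacity optimization with dependent Gaussian days: sharp bounds on the price of assuming independence

Claude

*Autonomous unpublished manuscript*

**Abstract—** A consumer reserves electrical capacity against its monthly peak. The law of that peak can be obtained by simulating the days independently from a Gaussian model. We ask how much risk this hides when the daily model is right but the days are jointly Gaussian with unknown correlations. We give a necessary and sufficient condition for the independent model to be conservative for all load shapes and capacities. With no condition on the correlations, multiplying the covariance of $D\ge2$ identically distributed days by $D/(D-1)$ makes the simulated expected penalty an upper bound at every capacity, and no smaller factor does so in general. We also find the best product lower bound on the Gaussian measure of an intersection of arbitrary convex sets in terms of their measures alone. For identically distributed days and a fixed nominal violation probability $\alpha$, it shows that the largest hidden excess is asymptotic to $(1-\alpha)\ln^2(1-\alpha)\,(\ln D)/D$. The first two results extend the comparison behind the recent proof of the weak simplex conjecture from half-lines to convex sets in any dimension.

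## I. INTRODUCTION

Large consumers of electricity often pay for a reserved capacity, and pay a penalty when their monthly peak exceeds it. A few years of records contain only a few peaks for each month, but many days. Manganini, Falsone, Siroky and Prandini [1] therefore fit a Gaussian model to the daily profile. They build a synthetic month by drawing its days independently, and optimize the reservation on these scenarios.

Real days are correlated, and their cross-covariances are much harder to estimate than the law of one day. This raises a question that seems not to have been asked: if the daily model is right, how far can independent simulation understate the risk, and what is the smallest safe correction?

Under arbitrary dependence the union bound on the violation probability is attained [2], so the loss persists however long the billing period is. Losses of this kind are studied in [3] as a *price of correlations*. For Gaussian days the classical comparisons do not settle the matter. Slepian's inequality [4] needs every time of one day to be nonnegatively correlated with every time of another. Royen's correlation inequality [5] needs symmetric convex sets, and its extension by Nakamura and Tsuji [6] needs a common Gaussian barycenter. Staying below a capacity is a one-sided event, and different days give different barycenters.

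The closest results are Mulgund's, and they correspond to a day described by a single Gaussian number. In [7] he proves that the maximum of $D$ standard Gaussians with correlation matrix $R\succeq\mathbf 1\mathbf 1^\top/D$ is stochastically smaller than in the independent case. This resolves the weak simplex conjecture. In [8] he proves that the regular simplex gives the stochastically largest maximum over all correlation matrices. A daily peak, however, is itself the maximum of a Gaussian process with a nonconstant mean.

In this work we answer the question for jointly Gaussian days, with bounds that do not depend on the dimension or the shape of the profiles. The proofs rest on [6] and on two devices from [7]: exponential tilts selected by a variational problem, and the addition of a common Gaussian term. Lemma 1 below is a vector form of the first device. A tilted correlation inequality has also been obtained in [9], and we claim no novelty for the lemma. Our contribution is the comparisons drawn from it and the proofs that they are sharp.

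## II. PROBLEM FORMULATION AND PROPOSED SOLUTION

Let $\nu$ be the standard Gaussian measure on $\mathbb R^K$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Once the $K$ principal component scores are standardized, the profile of day $d$ in [1] reads

$$q_d(t)=\bar q_d(t)+\langle\zeta_d(t),X_d\rangle,\qquad X_d\sim\nu, \tag{1}$$

with $t$ in a finite grid. The daily peak is $g_d(X_d)$, where $g_d(x)=\max_t\{\bar q_d(t)+\langle\zeta_d(t),x\rangle\}$. The theorems use only convexity, so we call any convex $g:\mathbb R^K\to\mathbb R$ a *peak function*.

The $D$ days of a month are partitioned into *types*, such as working days and weekends. Days of the same type share a peak function. We write $\ell_d$ for the number of days having the type of day $d$. In [1] each month has one type, so $\ell_d=D$.

A *Gaussian coupling* is a jointly Gaussian vector $X=(X_1,\dots,X_D)$ with $X_d\sim\nu$ for every $d$. Its covariance $R$ may be singular. With $Y_1,\dots,Y_D$ independent samples of $\nu$, the true and the simulated monthly peaks are

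$$Q=\max_d g_d(X_d),\qquad Q^\circ=\max_d g_d(Y_d).$$

A plan $x\ge0$ consists of a yearly capacity $x_y$ and monthly additions $x_m$. With positive prices $c_y$, $c_m$ and $\gamma$, its expected cost is

$$J(x)=\sum_{m=1}^{12}\big(c_yx_y+c_mx_m+\gamma\,\mathbb E[Q_m-x_y-x_m]_+\big), \tag{2}$$

where $Q_m$ is the peak of month $m$. We write $J^\circ$ for the same cost with independent days.

Let $\Pi$ be the orthogonal projection of $(\mathbb R^K)^D$ that replaces each block by the average over its type. For one type, $\Pi=D^{-1}\mathbf 1\mathbf 1^\top\otimes I_K$.

**Theorem 1:** For a Gaussian coupling with covariance $R$, the following are equivalent:

(a) $R\succeq\Pi$;

(b) $\mathbb P\{Q>z\}\le\mathbb P\{Q^\circ>z\}$ for every $z$ and every choice of one peak function per type. ∎

For $K=1$, one type and $g(x)=x$, the implication from (a) to (b) is the inequality of [7, Theorem 2.1]. If there is one type and $R$ is block circulant, then $R$ commutes with $\Pi$, and (a) reduces to $\operatorname{Cov}(\sum_dX_d)\succeq D\,I_K$. Individual lags may then be negatively correlated. All that matters is that the monthly total varies at least as much as under independence.

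When nothing is known about $R$, we propose to keep simulating independent days with slightly larger scores. If every $\ell_d\ge2$, define

$$Q^+=\max_d g_d(s_dY_d),\qquad s_d=\sqrt{\ell_d/(\ell_d-1)}.$$

**Theorem 2:** Suppose that every type has at least two days. For every Gaussian coupling, all peak functions and every $z$:

(i) $\mathbb E[Q-z]_+\le\mathbb E[Q^+-z]_+$;

(ii) if $\mathbb P\{Q^+>z\}<1/2$, then $\mathbb P\{Q>z\}\le\mathbb P\{Q^+>z\}$.

For one type and any $D\ge2$, statement (i) becomes false if $\sqrt{D/(D-1)}$ is replaced by a smaller nonnegative constant. ∎

Thus, for one type, it suffices to multiply the score variances by $D/(D-1)$.

Statement (i) also has a geometric form. Take for $g$ the support function of a compact set and let $z\to-\infty$. The Gaussian width of a union of $D$ linearly isometric copies of the set is then at most $\sqrt{D/(D-1)}$ times that of $D$ mutually orthogonal copies. For a single point, this is the simplex mean width inequality of [7].

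**Corollary 1:** Suppose that the profiles have the form (1) with $\bar q_d\ge0$, and that every type in every month has at least $\ell\ge2$ days. Set $s=\sqrt{\ell/(\ell-1)}$. Then $J(sx)\le sJ^\circ(x)$ for every plan and all Gaussian couplings. In particular, if $x^\circ$ minimizes $J^\circ$, the worst-case cost of $sx^\circ$ over Gaussian couplings is at most $s$ times the least worst-case cost of any plan. ∎

We next allow all the days to differ. For a convex set $C\subset\mathbb R^K$ and $p\in(0,1)$, define

$$\Psi(C)=\inf_{b\in\mathbb R^K}\int_Ce^{\langle b,y\rangle}d\nu(y)=\inf_{b}e^{|b|^2/2}\nu(C-b),$$

$$\psi(p)=\inf_{t\ge0}e^{t^2/2}\,\Phi\big(\Phi^{-1}(p)-t\big),$$

and set $\psi(0)=0$, $\psi(1)=1$.

**Theorem 3:** For every Gaussian coupling and all convex sets $C_1,\dots,C_D$,

$$\mathbb P\{X_d\in C_d\ \forall d\}\ \ge\ \prod_d\Psi(C_d)\ \ge\ \prod_d\psi\big(\nu(C_d)\big). \tag{3}$$

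Both bounds are optimal in the following sense.

(i) For each closed convex $C$, the infimum of $\mathbb P\{X_d\in C\ \forall d\}^{1/D}$ over Gaussian couplings tends to $\Psi(C)$ as $D\to\infty$.

(ii) The function $\psi$ is the pointwise largest nonnegative function for which the outer inequality in (3) holds for all $K$ and $D$. ∎

Taking $X_1=\dots=X_D$ gives

$$\nu\Big(\bigcap_dC_d\Big)\ge\prod_d\psi\big(\nu(C_d)\big).$$

This is a Gaussian correlation inequality with no symmetry or centering assumption. The function $\psi$ is optimal here too, since any event in (3) is an intersection of convex cylinders in $\mathbb R^{DK}$ with the same Gaussian measures as the $C_d$.

Finally, consider one type. Let $V_D(\alpha)$ be the supremum of $\mathbb P\{Q>z\}$ over all $K$, peak functions, Gaussian couplings and $z$ such that $\mathbb P\{Q^\circ>z\}=\alpha$.

**Theorem 4:** Let $\alpha\in(0,1)$ and $D\ge3$. Set $p=(1-\alpha)^{1/D}$ and suppose that $p>1/2$. With $u=\Phi^{-1}(p)$ and $\varepsilon_D=D\phi(u)^2/2$,

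$$\alpha+\varepsilon_D\,e^{-u^2/(D-2)}\psi(p)^D\ \le\ V_D(\alpha)\ \le\ 1-\psi(p)^D. \tag{4}$$

For fixed $\alpha$ and $D\to\infty$,

$$V_D(\alpha)=\alpha+(1-\alpha)\varepsilon_D+O\Big(\frac{\ln^2D}{D^2}\Big),\qquad \varepsilon_D\sim\ln^2(1-\alpha)\,\frac{\ln D}{D}.\quad ∎$$

Without joint Gaussianity the worst case is $\min\{1,D(1-p)\}$, whose limit exceeds $\alpha$. With it, the independent model is asymptotically safe, uniformly over all correlations and load shapes.

## III. PROOF OF THEOREMS 1 AND 2

Let $n=DK$, and let $\nu_n$ be the standard Gaussian measure on $\mathbb R^n$. Write $X=UW$ with $W\sim\nu_n$ and $UU^\top=R$. The row blocks of $U$ satisfy $U_dU_d^\top=I_K$.

We use the following result of Nakamura and Tsuji. It is [6, Theorem 2.4 and Lemma 2.6], with all covariances equal to the identity. If $F_1,\dots,F_D\ge0$ are log-concave on $\mathbb R^n$, with $0<\int F_d\,d\nu_n<\infty$ and $\int xF_d(x)\,d\nu_n(x)=0$, then

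$$\int\prod_dF_d\,d\nu_n\ \ge\ \prod_d\int F_d\,d\nu_n. \tag{5}$$

**Lemma 1:** For all convex sets $C_1,\dots,C_D$ and every $y\in\mathbb R^n$,

$$\mathbb P\{X_d\in C_d\ \forall d\}\ \ge\ H(y):=e^{-|y|^2/2}\prod_d\Psi(C_d-U_dy). \tag{6}$$

*Proof:* We may assume that each $\nu(C_d)>0$, since otherwise $H\equiv0$. For a convex $C$ of positive measure, put $\Lambda(c)=\ln\int_Ce^{\langle c,x\rangle}d\nu(x)$. A change of variables, with $c=a+b$, gives

$$\ln\Psi(C-a)=\tfrac12|a|^2+\inf_c\{\Lambda(c)-\langle c,a\rangle\}. \tag{7}$$

The map $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^K$ onto the interior of $C$, by the standard theory of exponential families [10, Chapter 9]. For $a$ in that interior, the infimum defining $\Psi(C-a)$ is therefore attained at a unique $b(a)$, and

$$\nabla_a\ln\Psi(C-a)=-b(a),\qquad\int_{C-a}x\,e^{\langle b(a),x\rangle}d\nu(x)=0. \tag{8}$$

For any other $a$, there is a unit vector $\theta$ with $\langle\theta,x\rangle\le0$ on $C-a$. Taking $b=t\theta$ and $t\to\infty$ shows that $\Psi(C-a)=0$.

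The function $a\mapsto\Psi(C-a)$ is at most $1$. As an infimum of continuous functions, it is upper semicontinuous. Hence $H$ attains its maximum, and it suffices to prove (6) at a maximizer $y$ with $H(y)>0$.

At such a point, each $a_d=U_dy$ is interior to $C_d$. Let $b_d$ be the corresponding tilt. By (8), stationarity of $\ln H$ reads

$$\sum_dU_d^\top b_d=-y.$$

Define the log-concave functions

$$F_d(x)=\mathbf 1\{U_dx+a_d\in C_d\}\,e^{\langle b_d,U_dx\rangle}.$$

Their integrals are $\Psi(C_d-a_d)$. They are centered: the component $U_dx$ has zero weighted mean by (8), and the orthogonal component is independent of it and has mean zero. Applying (5), we get

$$\prod_d\Psi(C_d-a_d)\le\int\mathbf 1\{U_d(x+y)\in C_d\ \forall d\}\,e^{-\langle y,x\rangle}d\nu_n(x)=e^{|y|^2/2}\,\mathbb P\{X_d\in C_d\ \forall d\}.$$

This is (6). ∎

*Proof of Theorem 1:* Assume (a), and let $C_d=\{g_d\le z\}$. If some $\nu(C_d)=0$, there is nothing to prove. Otherwise, let $\mu_d$ be the barycenter of $\nu$ restricted to $C_d$. For $a=\mu_d$, the infimum in (7) is attained at $c=0$, so

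$$\Psi(C_d-\mu_d)=e^{|\mu_d|^2/2}\nu(C_d). \tag{9}$$

Days of one type have the same barycenter, so $\mu=(\mu_1,\dots,\mu_D)$ satisfies $\Pi\mu=\mu$. For every $w$,

$$\langle w,\mu\rangle^2=\langle\Pi w,\mu\rangle^2\le|\mu|^2\,w^\top\Pi w\le|\mu|^2\,|U^\top w|^2.$$

The functional $U^\top w\mapsto\langle w,\mu\rangle$ is thus well defined, with norm at most $|\mu|$. Consequently there is a $y$ with $Uy=\mu$ and $|y|\le|\mu|$. Substituting it in (6) and using (9), we obtain

$$\mathbb P\{Q\le z\}\ge e^{(|\mu|^2-|y|^2)/2}\prod_d\nu(C_d)\ge\mathbb P\{Q^\circ\le z\},$$

which is (b).

Conversely, assume (b), and fix $w$ with $v=\Pi w\ne0$. Take $g_d(x)=\|x-\tau v_d\|_\infty$. This function depends only on the type of $d$, and it comes from a profile (1) on $2K$ grid points. As $\tau\to\infty$,

$$\mathbb P\{Q^\circ\le1\}=\exp\big(-\tau^2|v|^2/2+O(\tau)\big).$$

On the event $\{Q\le1\}$ we have $\langle w,X\rangle\ge\tau|v|^2-\|w\|_1$. If $w^\top Rw=0$, this event is null for large $\tau$, contradicting (b). Otherwise the Gaussian tail bound gives

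$$\mathbb P\{Q\le1\}\le\exp\Big(-\frac{\tau^2|v|^4}{2\,w^\top Rw}+O(\tau)\Big).$$

Comparing the exponents, (b) forces $w^\top Rw\ge|v|^2=w^\top\Pi w$. The same inequality is trivial when $\Pi w=0$, and (a) follows. ∎

*Proof of Theorem 2:* For each type $j$, draw $Z_j\sim\nu$, independently of each other and of $X$. For a day $d$ of type $j$, set

$$N_d=Z_j/\sqrt{\ell_d-1},\qquad\widetilde X_d=(X_d+N_d)/s_d.$$

The vector $(N_d/s_d)_d$ has covariance exactly $\Pi$, and each $\widetilde X_d$ has law $\nu$. Thus $\widetilde X$ is a Gaussian coupling satisfying (a). Let $\widetilde Q=\max_dg_d(X_d+N_d)$. Theorem 1, applied to the peak functions $g_d(s_d\,\cdot)$, gives

$$\mathbb P\{\widetilde Q>z\}\le\mathbb P\{Q^+>z\}\quad\text{for all }z. \tag{10}$$

Jensen's inequality, conditionally on $X$, gives $\mathbb E[Q-z]_+\le\mathbb E[\widetilde Q-z]_+$. Integrating (10) then proves (i).

For (ii) we remove the noise with a one-sided version of Anderson's theorem, found in [11]. We include an argument that covers singular $R$. The sets

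$$A_v=\{y\in\mathbb R^n:\max_dg_d(U_dy+v_d)\le z\}$$

are convex, and $(A_v+A_{-v})/2\subset A_0$. We claim that

$$\nu_n(A_v)+\nu_n(A_{-v})\le2\max\{\nu_n(A_0),1/2\}. \tag{11}$$

This is clear if one of the two measures on the left is zero. If both are positive and one equals $1$, that set is $\mathbb R^n$, and so is $A_0$. In the remaining case, Ehrhard's inequality for convex sets [12] states that

$$\Phi^{-1}(\nu_n(A_v))+\Phi^{-1}(\nu_n(A_{-v}))\le2\,\Phi^{-1}\big(\nu_n((A_v+A_{-v})/2)\big).$$

The right side is at most $2c$, where $c=\max\{\Phi^{-1}(\nu_n(A_0)),0\}$. Since $\Phi(c+t)+\Phi(c-t)\le2\Phi(c)$ for $c\ge0$, (11) follows.

Averaging (11) over the symmetric vector $v=N$ yields

$$\mathbb P\{\widetilde Q\le z\}\le\max\{\mathbb P\{Q\le z\},1/2\}.$$

By (10), the left side is at least $\mathbb P\{Q^+\le z\}>1/2$. This proves (ii).

For optimality, let $s=\sqrt{D/(D-1)}$ and $\bar Y=D^{-1}\sum_dY_d$. Consider the *simplex coupling*

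$$X_d=s\,(Y_d-\bar Y). \tag{12}$$

With $K=1$ and $g(x)=\bar q+x$, we have $\mathbb EQ=\bar q+s\,\mathbb E\max_dY_d$. Independent days scaled by $s'\in[0,s)$ give a strictly smaller mean peak, by an amount that does not depend on $\bar q$. As $\bar q-z\to\infty$, each expected excess over $z$ differs from the corresponding mean minus $z$ by $o(1)$. Hence (i) fails with $s'$ in place of $s$. ∎

*Proof of Corollary 1:* Since $s_d\le s$, the vector $sY_d$ has the law of $s_dY_d$ plus independent centered noise. Since $\bar q_d\ge0$, we have $g_d(sy)\le s\,g_d(y)$. Theorem 2(i) and Jensen's inequality give

$$\mathbb E[Q-sz]_+\le\mathbb E\big[\max_dg_d(sY_d)-sz\big]_+\le s\,\mathbb E[Q^\circ-z]_+.$$

Summing over the months in (2) proves the first claim. The second follows because independence is itself a Gaussian coupling, so every plan has worst-case cost at least $J^\circ(x^\circ)$. ∎

## IV. PROOF OF THEOREMS 3 AND 4

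*Proof of Theorem 3:* The first inequality in (3) is Lemma 1 at $y=0$.

For the second, let $\nu(C)=\Phi(u)\in(0,1)$ and $b\ne0$. Among sets of this measure, the integral of $e^{\langle b,y\rangle}$ is smallest on its sublevel set $\{\langle b,y\rangle\le|b|u\}$. There it equals $e^{|b|^2/2}\Phi(u-|b|)$. The case $b=0$ corresponds to $t=0$. Hence $\Psi(C)\ge\psi(\nu(C))$, with equality for half-spaces. The cases $\nu(C)\in\{0,1\}$ are immediate.

To prove (i), let $P_D$ be the probability that all days of the coupling (12) lie in $C$. In view of (3), it suffices to show that $\limsup P_D^{1/D}\le\Psi(C)$.

If $0\notin C$, then $P_D=0$, because the days in (12) average to zero. Suppose that $0\in C$. Fix $b\in\mathbb R^K$ and $\delta>0$, and let $C^\delta$ be the closed $\delta$-neighborhood of $C$.

If $s(Y_d-\bar Y)\in C$, then $Y_d-\bar Y\in C$ by convexity. If also $|\bar Y+b|\le\delta$, then $Y_d+b\in C^\delta$. The mean $\bar Y$ is independent of the deviations $(Y_d-\bar Y)_d$, so

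$$P_D\cdot\mathbb P\{|\bar Y+b|\le\delta\}\le\nu(C^\delta-b)^D.$$

A Gaussian change of measure and the symmetry of the ball give

$$\mathbb P\{|\bar Y+b|\le\delta\}\ge e^{-D|b|^2/2}\,\mathbb P\{|\bar Y|\le\delta\},$$

and the last probability tends to $1$. Therefore

$$\limsup_{D\to\infty}P_D^{1/D}\le e^{|b|^2/2}\nu(C^\delta-b).$$

Letting $\delta\downarrow0$ and minimizing over $b$ proves (i).

For (ii), apply (i) to a half-line of measure $p\in(0,1)$, for which $\Psi(C)=\psi(p)$. The endpoints $p=0$ and $p=1$ are trivial. ∎

*Proof of Theorem 4:* The set $\{g\le z\}$ has measure $p$, so the upper bound in (4) is Theorem 3.

For the lower bound, take $K=1$, $g(x)=x$ and $z=u>0$. Let $F(\rho)=\mathbb P\{Q\le u\}$ when all pairs of days have correlation $\rho\in(-1/(D-1),0]$. Plackett's identity [13] gives

$$F'(\rho)=\binom D2\frac{e^{-u^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\;\mathbb P\{X_d\le u\ \forall d\ge3\mid X_1=X_2=u\}.$$

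Since $|\rho|/(1+\rho)\le1/(D-2)$, the middle factor is at least $\phi(u)^2e^{-u^2/(D-2)}$.

Under the conditioning, each remaining day has mean $2\rho u/(1+\rho)\le0$ and variance at most $1$. Its standardized threshold is thus at least $u$. By Theorem 3, the conditional probability is at least $\psi(p)^{D-2}\ge\psi(p)^D$.

Integrating over an interval of length $1/(D-1)$, and using $F(0)=1-\alpha$, gives the lower bound in (4).

Now fix $\alpha$, and put $L=-\ln(1-\alpha)$. Then $1-p\sim L/D$. The Gaussian tail asymptotics give $u^2\sim2\ln D$ and $\phi(u)\sim uL/D$. Hence

$$\varepsilon_D\sim L^2(\ln D)/D,\qquad u\phi(u)=O\big((\ln D)/D\big).$$

Write $r=\phi/\Phi$ and $k(t)=t^2/2+\ln\Phi(u-t)$, so that $\ln\psi(p)=\inf_{t\ge0}k(t)$. We have

$$k'(0)=-r(u),\qquad k''(t)=1-r(u-t)\big(u-t+r(u-t)\big).$$

The second derivative is the variance of a truncated normal variable, so $k$ is convex. Uniformly on $[0,2r(u)]$, it equals $1-O((\ln D)/D)$. For large $D$ the minimizer therefore lies in this interval, and

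$$\ln\psi(p)=\ln p-\tfrac12r(u)^2\big(1+O((\ln D)/D)\big).$$

Since $r(u)=\phi(u)(1+O(1/D))$, it follows that

$$\psi(p)^D=(1-\alpha)(1-\varepsilon_D)+O(D^{-2}\ln^2D).$$

Both sides of (4) then equal $\alpha+(1-\alpha)\varepsilon_D+O(D^{-2}\ln^2D)$. ∎

## V. NUMERICAL RESULTS

We evaluate the bounds for the Czech tariff of [1], in which $c_m=175{,}908$ and $\gamma=636{,}732$. No load data are needed.

Suppose that the independent model has a continuous peak distribution and that its optimal plan buys a positive addition in month $m$. The nominal violation probability of that month is then $\alpha=c_m/\gamma\approx0.276$. For $D=31$ we find $p\approx0.9896$, $u\approx2.312$ and $\psi(p)^{31}\approx0.7145$.

| Dependence between days | Largest violation probability |
|---|---|
| Independent | 0.276 |
| Jointly Gaussian with $R\succeq\Pi$ (Theorem 1) | 0.276 |
| Jointly Gaussian, any correlations (Theorem 4) | between 0.283 and 0.286 |
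| Arbitrary | 0.322 |

Gaussian dependence can thus add less than one percentage point of risk, whatever the load shape.

With one type per month, Corollary 1 applies with $\ell=28$. Raising the independent-days plan by the factor $\sqrt{28/27}<1.019$ keeps its true expected cost within 1.9% above the simulated optimum, under every Gaussian coupling. If weekends form a separate type, then $\ell=8$ and the factor is about $1.069$.

## VI. CONCLUSIONS

For jointly Gaussian days with a correct daily law, we characterized when independent simulation is conservative. We also found the smallest uniform inflation of identically distributed days that always bounds the expected penalty, and the leading term of the risk that is otherwise hidden.

The sharpness statements concern guarantees that hold for all load shapes and capacities. The converse in Theorem 1 and the optimality in Theorem 2 are witnessed by low capacities, so a particular plan may need a smaller correction. Errors in estimating the daily law are not covered.

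The exact value of $V_D(\alpha)$ for finite $D$ remains open. For affine peak functions, the worst case is the simplex coupling (12), by [8]. For general peak functions, our proof shows that this example is extremal only up to $O(D^{-2}\ln^2D)$ at fixed $\alpha$. We conjecture that it is exactly extremal.
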